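\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Sharp Limits on Hiding in the Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balle, Bell, Gasc\'on and Nissim showed that $n$ users can add their bits with statistical security $2^{-\sigma}$ by sending about $2\sigma/\log n$ anonymous messages each, so that a larger crowd makes security cheaper. We determine how far this effect can go in any one-round protocol, for any task. Suppose that the inputs of some users are hidden from the server, and that their messages would reveal $I\ge1$ bits about these inputs if the other users were absent. We prove that the number of messages per user is at least
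\[
\frac{2\sigma+\log n}{\log(n/I)+O(\log(\sigma+\log n))}-2\enspace.
\]
Thus the crowd that counts has size $n/I$, not $n$. The bound is sharp, including its leading constants, whenever $\log(n/I)$ dominates the denominator. It shows that independent sums sharing a shuffler give each other essentially no cover, and for polynomial parameters it yields their exact average-case message complexity. For inner product, disjointness and pairwise private messaging the crowd effect is reversed: $\Omega(\log n/\log\log n)$ messages per user are necessary even for constant error.
\end{abstract}

\section{Introduction}

In the summation protocol of Ishai et al.~\cite{ikos}, which we call the \emph{IKOS protocol}, each of $n$ users splits an input into $k$ additive shares and submits them anonymously. The original analysis for a group of size $m$ asks for $k=O(\log m+\sigma+\log n)$ in order to reach statistical distance $2^{-\sigma}$. Balle et al.~\cite{bbgn19,bbgn20}, and independently Ghazi et al.~\cite{gmpv}, discovered that additional users lower the cost. With the constants of \cite{bbgn19}, about $(2\sigma+\log m)/\log n+2$ shares are enough. This is the \emph{hiding in the crowd} effect.

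The effect matters because summation underlies much of what is done in the shuffle model~\cite{prochlo,cheu}. It gives differentially private sums with the accuracy of a trusted curator and a constant number of messages~\cite{bbgn20,gmpv}. Halevi et al.~\cite{hikr} proposed reducing arbitrary functions to sums, and Bitansky et al.~\cite{begi} proved that every function can be computed this way in one round with statistical security. Beimel et al.~\cite{bhns} gave a one-round protocol for sending a private bit from one user to another with $O(\sigma)$ messages.

Is the crowd available to all of these tasks? Consider $n/2$ pairs of users, each wishing to reveal the sum of its two bits. Every pair is surrounded by $n-2$ other users, and one might hope that a suitable encoding lets each pair's messages serve as cover for all the others. The best previous lower bound in terms of $\sigma$ leaves this possible. Ghazi et al.~\cite{gmpv} show that a perfectly correct summation protocol with a common randomizer can be broken with advantage $(10nk)^{-5k}$. This bound weakens as $n$ grows, and even for one sum it is far from the advantage $n^{1-k/2}$ suggested by the upper bound.

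In this paper we show that the protection offered by a crowd is a fixed resource, and we measure it. If $I$ bits of information about individually protected inputs pass through the shuffler, the protocol can do essentially no better than one that divides the users into $I$ separate crowds. We allow every user a different randomizer, messages of any length, and errors in the output. For one sum, the result shows that the constant $2$ in \cite{bbgn19} is optimal among all protocols. For $n/2$ pairs, it shows that the original cost $O(\sigma+\log n)$ of \cite{ikos} is optimal up to a factor $\log(\sigma+\log n)$.

The proof compares the real crowd with a much smaller \emph{blanket} of random message fragments. A compression argument shows that such a blanket cannot hide most of the information. We then convert tests that succeed against the blanket into one polynomial test against the real crowd, at a cost of roughly $(n/I)^{k/2}$. The word ``blanket'' is borrowed from \cite{blanket}, and the compression step is in the spirit of Katz and Trevisan~\cite{kt}. Our polynomials are Appell (Wick) polynomials~\cite{at}, and their moments are bounded with standard decoupling devices~\cite{dlpg}. Our choice of degree is a quantitative version of the choice in \cite{gmpv} of the lowest order at which two encodings differ. Unlike lower bounds for robust shuffle privacy~\cite{bcjm}, ours assume privacy only against the server.

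\section{Preliminaries}

Logarithms are to base $2$. We write $\TV$ for total variation distance, $\Ent$ for entropy, $\MI$ for mutual information, and $\|U\|_q=(\Ex|U|^q)^{1/q}$. The letters $C,C_0,C_1\ge1$ denote absolute constants. We identify the bit $b$ with the sign $(-1)^b$.

A \emph{$k$-message protocol} has $n\ge2$ users and a finite message set $\mathcal Y$ of arbitrary size. User $j$ holds an input $X_j\in\{\pm1\}$. It applies its own randomizer, with private coins, to obtain a multiset $Y_j$ of at most $k$ messages. We write union of multisets as addition and put $V_A=\sum_{j\in A}Y_j$. The server sees $V=V_{[n]}$. Padding with a dummy symbol changes no information, so we assume $|Y_j|=k$. Parallel shufflers and messages sent in the clear are covered, since a message can carry the name of a shuffler or of its sender. Our lower bounds extend to larger input domains by restricting each user to two values.

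We use two standard inequalities for independent centered variables $U_j$ and $q\ge2$:
\begin{align}
\Big\|\sum_jU_j\Big\|_q&\le Cq\Big[\Big(\sum_j\Ex U_j^2\Big)^{1/2}+\Big(\sum_j\Ex|U_j|^q\Big)^{1/q}\Big]\enspace,\label{eq:ros}\\
\Big\|\sum_jU_j\Big\|_q&\le 2\sqrt q\,\Big(\sum_j\|U_j\|_q^2\Big)^{1/2}\enspace.\label{eq:mz}
\end{align}
The first is Rosenthal's inequality~\cite{jsz}. The second follows from symmetrization and the inequalities of Khintchine and Minkowski. It remains true when the $U_j$ are independent and centered conditionally on some other variable.

\section{Our results}

An \emph{experiment} runs the protocol with each input either fixed or drawn uniformly and independently of the others.

\begin{definition}
A set $T$ of users with uniform inputs is \emph{$\sigma$-hidden} in an experiment if
\[
\TV\big((X_T,V),(X'_T,V)\big)\le2^{-\sigma}\enspace,
\]
where $X'_T$ is uniform and independent of $V$. The \emph{exposure} of a set $A$ is $\MI(X_A;V_A)$, for uniform $X_A$.
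\end{definition}

The exposure of $A$ is what the server would learn about $X_A$ if all other users colluded with it. Correctness forces exposure to be large: anyone holding $V_A$ can simulate the remaining users on inputs of their choice and obtain the output. Security makes sets hidden. Our main theorem relates the two.

\begin{theorem}[Size of the crowd]\label{thm:main}
Let $\sigma\ge1$. If a $k$-message protocol has an experiment with a $\sigma$-hidden set of exposure $I\ge1$, then
\[
k+2\ \ge\ \frac{2\sigma+\log n}{\log(n/I)+C\log(2\sigma+\log n)}\enspace.
\]
\end{theorem}

A protocol \emph{computes} $f$ if, on every input $x$, the server outputs $f(x)$ with probability at least $2/3$. Write $V(x)$ for the view on input $x$. As in \cite{bbgn19}, we consider two notions of security.
\begin{enumerate}
\item \emph{Worst-case security $\sigma$}: $\TV(V(x),V(x'))\le2^{-\sigma}$ whenever $f(x)=f(x')$.
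\item \emph{Average-case security $\sigma$}: this distance is at most $2^{-\sigma}$ on average, for uniform $x$ and for $x'$ uniform subject to $f(x')=f(x)$.
\end{enumerate}
In the \emph{parallel sums} problem the users form $D$ groups of size $g\ge2$, so that $n=Dg$, and $f$ lists the sum modulo $2$ of each group. Let $k_{\rm avg}$ and $k_{\rm wst}$ be the least numbers of messages with which it can be computed under the two notions.

\begin{theorem}[Parallel sums]\label{thm:sums}
For $\sigma\ge1$, let $k_0=\lceil(2\sigma+\log n+2)/\log g\rceil$. Then
\[
\frac{2\sigma+\log n}{\log g+C\log(2\sigma+\log n)}\le k_{\rm avg}\le k_0
\qquad\text{and}\qquad k_{\rm avg}\le k_{\rm wst}\le k_0+1\enspace.
\]
In particular, let $\sigma=a\log n$ and $g=n^{b+o(1)}$ for constants $a,b>0$ such that $(2a+1)/b$ is not an integer. Then $k_{\rm avg}=\lceil(2a+1)/b\rceil$ for all large $n$.
\end{theorem}

The upper bounds come from running the IKOS protocol separately in each group. In that protocol, the users other than the last of each group form a hidden set with exposure at least $n/g$. So Theorem~\ref{thm:main} is sharp up to its additive constant and the second term of its denominator. Taking $g=n$ shows that the term $2\sigma/\log n$ of \cite{bbgn19} is asymptotically optimal for $\sigma=n^{o(1)}$.

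When the exposure is linear in $n$, the number of messages has to grow with the crowd. In the first two tasks below, half of the users hold the bits of a vector $x$ and half hold those of a vector $y$. In the third, the users form $n/2$ pairs and each sender holds one bit. Its receiver must recover the bit with probability $2/3$ from $V$ and the receiver's own coins. The server's views on any two inputs must be within distance $2^{-\sigma}$.

\begin{corollary}\label{cor:grow}
For every $\sigma\ge1$, inner product modulo $2$, set disjointness and pairwise private messaging each require
\[
k=\Omega\left(\frac{\sigma+\log n}{\log(\sigma+\log n)}\right)
\]
messages for worst-case security $\sigma$.
\end{corollary}

The same bound holds for adding vectors in $\mathbb Z_2^{n/2}$ that have at most one nonzero coordinate, since this contains parallel sums with $g=2$. Hence the term $\log m$ in \cite{bbgn19} cannot be replaced by the length of a user's input.

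Our last result assumes only that users are hidden one at a time.

\begin{corollary}\label{cor:coll}
Let $\sigma\ge1$, and suppose that each singleton $\{i\}$ is $\sigma$-hidden in some experiment. Then every set of users has exposure at most
\[
(2k\sigma)^C\,2^{-2\sigma/(k+2)}\,n\enspace.
\]
The hypothesis holds for every protocol that computes, with worst-case security $\sigma$, a Boolean function depending on at least two inputs.
\end{corollary}

For constant $k$ and $\sigma=\Omega(\log n)$, privacy against the server alone therefore implies that no coalition learns more than $n^{1-\Omega(1)}$ bits about the remaining users' uniform inputs. Also, $V_A$ is a one-way message from which the function can be evaluated for any inputs outside $A$. So a Boolean function can have such a protocol only if its one-way information cost, on uniform inputs, is $n^{1-\Omega(1)}$ across every cut.

Some questions remain. For constant $g$, the bounds in Theorem~\ref{thm:sums} differ by a factor $\log(\sigma+\log n)$. In the polynomial regime of that theorem we determine $k_{\rm wst}$ only up to one message. We also do not sharpen the dependence on the group size $m$. The restriction to one round is necessary: a pair can agree on a secret bit in a preliminary round with one long message each~\cite{ikos,bhns}.

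\section{The proof}

Section~\ref{sec:outline} derives Theorem~\ref{thm:main} from two lemmas, which are established in Sections~\ref{sec:blanket}--\ref{sec:test}. Theorem~\ref{thm:sums} is proved in Section~\ref{sec:sums} and the corollaries in Section~\ref{sec:cors}.

\subsection{Proof outline}\label{sec:outline}

Fix a protocol and a real number $\gamma\ge1$. In Section~\ref{sec:blanket} we construct the blanket $B$. It is a random multiset, independent of the users, whose law depends only on the protocol and $\gamma$. Let $\alpha_i$ be the total variation distance between the laws of $Y_i+B$ on inputs $+1$ and $-1$. Lemma~\ref{lem:compress} states that, for every set $A$,
\begin{equation}\label{eq:A}
\MI(X_A;V_A)\le\sum_{i\in A}\alpha_i+\frac n{2\gamma}\enspace.
\end{equation}
Lemma~\ref{lem:test} states that, if $\sigma\ge1$ and $T$ is $\sigma$-hidden in some experiment, then
\begin{equation}\label{eq:B}
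\sum_{i\in T}\alpha_i\le2^{-\sigma}\sqrt{|T|}\,\big(L\sqrt\gamma\big)^k\enspace,\qquad L=C_0(k\sigma\log2\gamma)^3\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=n/I$, which lies in $[1,n]$. Applying \eqref{eq:A} and \eqref{eq:B} to the hidden set gives $n/(2\gamma)\le2^{-\sigma}\sqrt n\,(L\sqrt\gamma)^k$. With $M=2\sigma+\log n\ge3$, this reads
\[
M\le(k+2)\log\gamma+2k\log L+2\enspace.
\]
If $k\ge M$ there is nothing to prove. Otherwise $k$, $\sigma$ and $\log2\gamma$ are all at most $M$, so $2k\log L+2\le Ck\log M$.
\end{proof}

\subsection{Reduction to a sparse blanket}\label{sec:blanket}

Identify a multiset $F$ with the monomial $z^F=\prod_{y\in F}z_y$, and a finite signed measure $P$ on multisets with the series $\sum_FP(F)z^F$. Multiplying two probability measures then corresponds to taking the union of independent samples. Put
\[
\|P\|=\sum_F|P(F)|\qquad\text{and}\qquad\ip\phi P=\sum_F\phi(F)P(F)
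\]
for bounded $\phi$. We have $\|PQ\|\le\|P\|\|Q\|$. A factor can be \emph{absorbed} into the test function:
\begin{equation}\label{eq:absorb}
\ip\phi{PQ}=\ip\psi P\enspace,\quad\text{where }\psi(F)=\ip{\phi(F+\cdot)}Q\text{ satisfies }|\psi|\le\|Q\|\sup|\phi|\enspace.
\end{equation}

We also work with formal power series in the variables $t_y=z_y-1$. For such a series $P$, let $P^{[u]}$ be its homogeneous part of degree $u$ in $t$. This is a polynomial in $z$, and so a signed measure on multisets of size at most $u$. For $u\ge1$ its total mass is zero, because it vanishes at $t=0$. Only the parts with $u\le k$ will be used, so convergence is never an issue.

In a given experiment, define
\[
G_j=z^{Y_j}\enspace,\qquad\bar G_j=\Ex G_j\enspace,\qquad\xi_j=G_j/\bar G_j-1\enspace.
\]
The division is legitimate since $\bar G_j^{[0]}=1$. The $\xi_j$ are independent and centered, and $\xi_j^{[0]}=0$. From $G_j=\prod_{y\in Y_j}(1+t_y)$ and $\|t_y\|=2$ we get
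\begin{equation}\label{eq:G}
\|G_j^{[u]}\|,\ \|\bar G_j^{[u]}\|\le(2k)^u\enspace.
\end{equation}
Expanding $1/\bar G_j$ as a geometric series writes its degree $u$ part as a signed sum over the at most $2^u$ compositions of $u$. Hence $\|(1/\bar G_j)^{[u]}\|\le(4k)^u$, and for $u\ge1$,
\begin{equation}\label{eq:xi}
\|\xi_j^{[u]}\|\le\sum_{v=0}^u(2k)^v(4k)^{u-v}\le K^u\enspace,\qquad K:=8k\enspace.
\end{equation}

For a nonempty multiset $F$, let $\mu(F)$ be the sum of $K^{-u}\,\Ex|\xi_j^{[u]}(F)|$ over all users $j$, all $u\in[k]$, and the three possible input laws of user $j$ (fixed to $+1$, fixed to $-1$, uniform). Then $\mu$ is supported on multisets of size at most $k$ and has total mass at most $3nk$. In every experiment,
\begin{equation}\label{eq:dom}
\sum_j\Ex|\xi_j^{[u]}(F)|\le K^u\mu(F)\enspace.
\end{equation}

\begin{definition}
Let $\eps=1/(128\gamma k^4\log2\gamma)$. Let $N_F$ be independent Poisson variables with means $\eps\mu(F)$. Let $S=\sum_FN_FF$, and let $\pi$ be the law of $S$. The \emph{blanket} $B$ is the union of $k$ independent copies of $S$, so its law is $\pi^k$.
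\end{definition}

\begin{lemma}\label{lem:compress}
Inequality \eqref{eq:A} holds for every set $A$.
\end{lemma}

\begin{proof}
We have $\MI(X_A;V_A)\le\MI(X_A;V_A+B)+\Ent(V_A\mid V_A+B)$. By the chain rule and the independence of the users,
\[
\MI(X_A;V_A+B)\le\sum_{i\in A}\MI(X_i;Y_i+B)\le\sum_{i\in A}\alpha_i\enspace.
\]
The last step holds because a channel whose two output laws are at distance $\alpha$ can be simulated from one that erases its input with probability $1-\alpha$.

The multiset $V_A+B$ determines $w=|B|$. Given it, there are at most $\binom{nk+w}{w}$ possibilities for $V_A$. The logarithm of this number is at most $w\log(e(1+nk/w))$, a concave increasing function of $w$. Since $\Ex|B|\le3\eps nk^3$ and $\log(6/\eps)\le16k\log2\gamma$,
\[
\Ent(V_A\mid V_A+B)\le3\eps nk^3\log(6/\eps)\le\frac n{2\gamma}\enspace.\qedhere
\]
\end{proof}

\subsection{Understanding the fluctuations of the crowd}\label{sec:moments}

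Fix an experiment and $q\ge2$. The crowd is larger than the blanket by a factor of about $1/\eps$. We show that, as seen by a bounded test smoothed by the blanket, its fluctuations cost only about $\eps^{-1/2}$ per degree. The first step treats sums that are linear in the users. It is stated with an $L^q$ norm on the right so that it can be iterated.

\begin{lemma}\label{lem:linear}
For every $u\in[k]$, all constants $c_j\in[0,2]$ and every bounded $\psi$,
\[
\Big\|\sum_jc_j\ip\psi{\xi_j^{[u]}\pi}\Big\|_q\le C_1qK^u\eps^{-1/2}\,\|\psi(S)\|_q\enspace.
\]
\end{lemma}

\begin{proof}
For $F$ in the support of $\mu$, put $\bar\psi(F)=\Ex[\psi(S+F)-\psi(S)]$. The Poisson identity $\Ex[N_F\psi(S)]=\eps\mu(F)\,\Ex\psi(S+F)$ gives
\[
\sqrt{\eps\mu(F)}\;\bar\psi(F)=\Ex\left[\psi(S)\,\frac{N_F-\eps\mu(F)}{\sqrt{\eps\mu(F)}}\right]\enspace.
\]
The fractions on the right are orthonormal. By Bessel's inequality, the linear map $\psi\mapsto\bar\psi$ has norm at most $1$ from $L^2(\pi)$ to $L^2(\eps\mu)$. It has norm at most $2$ from $L^\infty(\pi)$ to $L^\infty(\eps\mu)$, because $S+F$ stays in the support of $\pi$. By Riesz--Thorin interpolation, for every $p\ge2$,
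\begin{equation}\label{eq:bessel}
\sum_F\eps\mu(F)|\bar\psi(F)|^p\le2^p\,\Ex|\psi(S)|^p\enspace.
\end{equation}

The variables $U_j=\ip\psi{\xi_j^{[u]}\pi}$ are independent and centered. As $\xi_j^{[u]}$ has total mass zero, $U_j=\sum_{F\ne\emptyset}\xi_j^{[u]}(F)\bar\psi(F)$. H\"older's inequality and \eqref{eq:xi} give
\[
|U_j|^p\le K^{u(p-1)}\sum_{F\ne\emptyset}|\xi_j^{[u]}(F)|\,|\bar\psi(F)|^p\enspace.
\]
Together with \eqref{eq:dom} and \eqref{eq:bessel}, this yields $\sum_j\Ex|U_j|^p\le(2K^u)^p\eps^{-1}\Ex|\psi(S)|^p$. Use this for $p=2$ and $p=q$ in \eqref{eq:ros}, and note that $\eps^{-1/q}\le\eps^{-1/2}$.
\end{proof}

Set $\Lambda=2eC_1qK\eps^{-1/2}$, and note that $\Lambda\ge4K$.

\begin{lemma}\label{lem:wick}
Let $\Omega_c=\prod_j(1+c_j\xi_j)$ with constants $c_j\in[0,2]$. For $0\le r\le k$, $|\phi|\le1$ and every fixed finite signed measure $P$,
\[
\big\|\ip\phi{P\,\Omega_c^{[r]}\pi^r}\big\|_q\le\|P\|\,\Lambda^r\enspace.
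\]
\end{lemma}

\begin{proof}
By \eqref{eq:absorb} we may take $P=1$. The case $r=0$ is trivial. For $r\ge1$,
\[
\Omega_c^{[r]}=\sum_{\ell=1}^r\frac1{\ell!}\sum_{\substack{u_1+\dots+u_\ell=r\\u_a\ge1}}\ \sum_{j_1,\dots,j_\ell\text{ distinct}}\ \prod_{a=1}^\ell c_{j_a}\xi_{j_a}^{[u_a]}\enspace.
\]
Fix $\ell$ and $u_1,\dots,u_\ell$. Color the users uniformly and independently with $\ell$ colors, and let $Q_a$ be the sum of $c_j\xi_j^{[u_a]}$ over the users $j$ of color $a$. The innermost sum above is $\ell^\ell$ times the average of $Q_1\cdots Q_\ell$ over colorings.

For a fixed coloring the $Q_a$ are independent. We claim that, for all $|\phi|\le1$,
\begin{equation}\label{eq:iter}
\Big\|\Big\langle\phi,\prod_{a=1}^\ell(Q_a\pi)\Big\rangle\Big\|_q\le\prod_{a=1}^\ell C_1qK^{u_a}\eps^{-1/2}\enspace.
\end{equation}
Condition on $Q_2,\dots,Q_\ell$ and apply Lemma~\ref{lem:linear} to $\psi(F)=\ip{\phi(F+\cdot)}{\prod_{a\ge2}(Q_a\pi)}$. Raise the result to the power $q$ and average over $Q_2,\dots,Q_\ell$. For each fixed value of $S$, the average of $|\psi(S)|^q$ is bounded by the case $\ell-1$ of \eqref{eq:iter}, applied to $\phi(S+\cdot)$. The claim follows by induction.

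The unused factor $\pi^{r-\ell}$ can be absorbed into $\phi$. There are at most $2^r$ compositions of $r$, and $\ell^\ell/\ell!\le e^r$. The triangle inequality therefore gives the bound $(2eC_1qK\eps^{-1/2})^r$.
\end{proof}

\subsection{Reduction to a single polynomial test}\label{sec:test}

\begin{lemma}\label{lem:test}
If $\sigma\ge1$ and $T$ is $\sigma$-hidden in some experiment, then \eqref{eq:B} holds.
\end{lemma}

\begin{proof}
Work in that experiment, with $\delta=2^{-\sigma}$ and $q=\sigma+3$. For $i\in T$ let
\[
\eta_i=\Ex[X_i\xi_i]=\Ex[X_iG_i]/\bar G_i\enspace.
\]
Then $\eta_i^{[0]}=0$ and $\|\eta_i^{[u]}\|\le K^u$. Define
\[
\Delta_u=\sum_{i\in T}\|\eta_i^{[u]}\pi^u\|\enspace,\qquad u\in[k]\enspace,
\]
and choose $s\in[k]$ to maximize $\Delta_s/(10\Lambda)^s$. Let $\phi_i$ be the sign of the measure $\eta_i^{[s]}\pi^s$.

The series
\[
\Omega=\prod_j(1+\xi_j)=z^V\Big/\prod_j\bar G_j
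\]
depends on the users' messages only through $V$. This lets us define the statistic
\[
Z(x,V)=\sum_{i\in T}x_i\,\ip{\phi_i}{\Omega^{[s]}\pi^s}\enspace.
\]
We compare $Z=Z(X_T,V)$ with $Z'=Z(X'_T,V)$. Write $\beta=\sqrt{q|T|}\,\Lambda^s$.

\medskip\noindent\emph{Independent inputs.} Given $V$, the summands of $Z'$ are independent and centered. By \eqref{eq:mz} and Lemma~\ref{lem:wick}, $\Ex Z'=0$ and $\|Z'\|_q\le2\beta$.

\medskip\noindent\emph{True inputs.} Put $\zeta_i=(X_i-\eta_i)(1+\xi_i)$ and $\Omega_{-i}=\prod_{j\ne i}(1+\xi_j)$, so that
\[
X_i\Omega=\eta_i\Omega+\zeta_i\Omega_{-i}\enspace.
\]
The series $\zeta_i$ depends only on user $i$. It satisfies $\Ex\zeta_i=\eta_i-\eta_i=0$ and $\|\zeta_i^{[u]}\|\le(u+1)K^u\le(2K)^u$. Taking parts of degree $s$ gives $Z=\Delta_s+Z_1+Z_2$, where
\[
Z_1=\sum_{u=1}^{s-1}\sum_{i\in T}\ip{\phi_i}{\eta_i^{[u]}\pi^u\,\Omega^{[s-u]}\pi^{s-u}}\enspace,\qquad
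Z_2=\sum_{i\in T}\ip{\phi_i}{(\zeta_i\Omega_{-i})^{[s]}\pi^s}\enspace.
\]
Both are centered, since $\Ex\Omega=1$ and $\zeta_i$ is independent of $\Omega_{-i}$. By Lemma~\ref{lem:wick} and the choice of $s$,
\[
\|Z_1\|_q\le\sum_{u=1}^{s-1}\Delta_u\Lambda^{s-u}\le\Delta_s\sum_{u=1}^{s-1}10^{u-s}\le\Delta_s/9\enspace.
\]

To bound $Z_2$, let $J$ be a uniformly random subset of $[n]$ and let $\Omega_J=\prod_{j\in J}(1+2\xi_j)$. Averaging over $J$ alone, we have $\Omega_{-i}=2\,\Ex_J[\mathbf 1_{i\notin J}\,\Omega_J]$. Hence
\[
Z_2=2\,\Ex_J\sum_{i\in T\setminus J}\ip{\phi_i}{(\zeta_i\Omega_J)^{[s]}\pi^s}\enspace.
\]
Fix $J$. Conditioning on user $i$ and applying Lemma~\ref{lem:wick} shows that the $i$th summand has $L^q$ norm at most $\sum_{u=0}^s(2K)^u\Lambda^{s-u}\le2\Lambda^s$. Given the users in $J$, the summands are independent and centered. So \eqref{eq:mz} gives $\|Z_2\|_q\le8\beta$.

\medskip\noindent\emph{Comparison.} Since $T$ is $\sigma$-hidden, $Z$ and $Z'$ can be coupled to differ with probability at most $\delta$. By H\"older's inequality,
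\[
\Delta_s=\Ex[Z-Z']\le\delta^{1-1/q}\,\|Z-Z'\|_q\le\delta^{1-1/q}\Big(\frac{10}9\Delta_s+10\beta\Big)\enspace.
\]
Our choice of $q$ makes $\delta^{1-1/q}\le\min\{3/5,\,2\delta\}$. Therefore $\Delta_s\le60\delta\beta$. By the choice of $s$,
\begin{equation}\label{eq:Delta}
\Delta_u\le60\,\delta\sqrt{q|T|}\,(10\Lambda)^u\qquad\text{for all }u\in[k]\enspace.
\end{equation}

Finally, $\alpha_i=\|\Ex[X_iG_i]\,\pi^k\|$. The series $\Ex[X_iG_i]=\eta_i\bar G_i$ is a polynomial of degree at most $k$ in $t$, so it equals $\sum_{u\ge1,\,u+v\le k}\eta_i^{[u]}\bar G_i^{[v]}$. By \eqref{eq:G} and \eqref{eq:Delta},
\[
\sum_{i\in T}\alpha_i\le\sum_{u=1}^k2(2k)^{k-u}\Delta_u\le240\,\delta\sqrt{q|T|}\,(10\Lambda)^k\enspace.
\]
Since $q\le4\sigma$ and $\Lambda=O(k^3\sigma\sqrt{\gamma\log2\gamma})$, we have $2400\sqrt q\,\Lambda\le L\sqrt\gamma$ for a suitable $C_0$.
\end{proof}

\subsection{Parallel sums}\label{sec:sums}

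We use the following consequence of Fano's inequality and the independence of the inputs. If each $X_i$ with $i\in A$ can be guessed from $V_A$ with probability $2/3$, then
\begin{equation}\label{eq:fano}
\MI(X_A;V_A)\ge\sum_{i\in A}\MI(X_i;V_A)\ge|A|/13\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
\emph{Lower bound.} Give all users uniform inputs, and let $T$ consist of all users but the last of each group. Then $X_T$ is independent of the output. An input resampled subject to having the same output is therefore independent of $X_T$, and average-case security implies that $T$ is $\sigma$-hidden.

Split $T$ into $g-1$ sets, each containing one user from every group. For such a set $A$, one can simulate the other users on the bit $0$ and recover $X_A$ from $V_A$ with probability $2/3$. So the exposure of $A$ is at least $D/13$. With $\gamma=13g$, inequality \eqref{eq:A} gives $\sum_{i\in A}\alpha_i\ge D/26$. Adding over the $g-1$ sets and applying \eqref{eq:B},
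\[
n/52\le2^{-\sigma}\sqrt n\,\big(L\sqrt{13g}\big)^k\enspace.
\]
Take logarithms and bound $L$ as in the proof of Theorem~\ref{thm:main}. This gives $M\le k(\log g+C\log M)$ for $M=2\sigma+\log n$.

\medskip\noindent\emph{Upper bound.} This is the second-moment analysis of \cite{bbgn19}, which for $\mathbb Z_2$ can be done directly for every $g\ge2$. User $i$ picks $k$ uniform signs with product $x_i$. It tags each with its group and its position in $[k]$. For one group, the view is equivalent to a $g\times k$ array of signs whose columns have been permuted independently. Let $P_x$ be its law. Let $Q_x$ be uniform on the arrays whose entries have product $\prod_ix_i$; it depends on $x$ only through the output.

Consider the character of the array indexed by subsets $A_1,\dots,A_k$ of the columns' entries. Given the permutations, its mean is $\prod_{i\in A}x_i$ if all $k$ subsets come from the same set $A$ of users, and zero otherwise. So the Fourier coefficient vanishes unless the subsets have a common size $r$. In that case it equals $\binom gr^{-k}\kappa_r(x)$, where $\kappa_r(x)=\sum_{|A|=r}\prod_{i\in A}x_i$. By Parseval's identity,
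\[
\chi^2(P_x\|Q_x)=\frac12\sum_{r=1}^{g-1}\binom gr^{-k}\kappa_r(x)^2\enspace.
\]
The quantity $\kappa_r(x)^2$ has mean $\binom gr$ for uniform $x$, and is always at most $\binom gr^2$. Also $\binom gr\ge g$ in this range, and $\sum_{r=1}^{g-1}\binom gr^{-1}\le4/g$. Hence the divergence is at most $2g^{1-k_0}$ on average when $k=k_0$, and for every $x$ when $k=k_0+1$. Here we used $k_0\ge2$.

The quantity $1+\chi^2$ is multiplicative over the $D$ independent groups. Since $g^{k_0}\ge4n\,2^{2\sigma}$, the total divergence is at most $\exp(2ng^{-k_0})-1\le2^{-2\sigma}$, on average or always in the two respective cases. The inequality $\TV\le\frac12\sqrt{\chi^2}$ and the triangle inequality give security $\sigma$. The protocol is perfectly correct.

\medskip
In the polynomial regime, the lower bound and the expression inside the ceiling in $k_0$ both converge to $(2a+1)/b$. This proves the last assertion.
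\end{proof}

\subsection{Proofs of the corollaries}\label{sec:cors}

\begin{proof}[Proof of Corollary~\ref{cor:grow}]
For inner product and disjointness, let $T$ be the users holding $x$. With $y=0$ the output is constant, so $T$ is $\sigma$-hidden. Given $V_T$, simulating the other users on the $i$th unit vector recovers $x_i$ with probability $2/3$. For private messaging, let $T$ be the senders. This set is $\sigma$-hidden by definition, and simulating the receivers recovers each bit from $V_T$ with probability $2/3$.

In all three cases \eqref{eq:fano} gives exposure at least $n/26$, and Theorem~\ref{thm:main} applies when $n\ge26$. For smaller $n$, use \eqref{eq:A} and \eqref{eq:B} directly with $\gamma=26$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coll}]
Let $L_0=C_0(2k\sigma^2)^3$ and $\gamma=2^{2\sigma/(k+2)}/L_0^2$. We show that every exposure is at most $2n/\gamma$, which is the claimed bound. This is trivial if $\gamma<1$. Otherwise $\log2\gamma\le2\sigma$, so $L\le L_0$. The blanket is the same for all experiments, so we may apply \eqref{eq:B} to each singleton in its own experiment. This gives
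\[
\alpha_i\le2^{-\sigma}(L_0\sqrt\gamma)^k\le1/\gamma\enspace,
\]
and \eqref{eq:A} completes the bound.

Now let $f$ be a Boolean function, with values written as signs, that depends on at least two inputs. Fix a user $i$. If some fixing of the other inputs makes $f$ independent of $x_i$, then $\{i\}$ is $\sigma$-hidden in that experiment. If not, $f=x_if'$ for a nonconstant function $f'$ of the other inputs. There is then a user $j$ and a fixing of the remaining inputs under which $f=\pm x_ix_j$. Give $i$ and $j$ uniform inputs. Flipping both preserves the output, so $\{i\}$ is again $\sigma$-hidden.
\end{proof}

\end{document}
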